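# OVER-RELAXED RESOLVENTS AND COMMON ZEROS OF ACCRETIVE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*We determine how far the resolvents in a Halpern type method for common zeros of finitely many accretive operators can be over-relaxed. With a uniformly convex space $X$ having a uniformly Gâteaux differentiable norm we associate a constant $\omega(X)\in[1,2]$. Under the usual conditions on the other parameters, and provided the iterates are well defined, the method converges strongly for relaxation parameters in any compact subset of $(0,\omega(X))$. If $\dim X\ge2$, every constant parameter above $\omega(X)$ can produce unbounded iterates, already for two operators. For $L^p$ spaces and Schatten classes, $1<p<\infty$, we compute the constant and show that it is at least $\min\{p,p/(p-1)\}$. When $p\ne2$, the critical value itself is admissible. Both main theorems of Nandal and Chugh are special cases of our first theorem. Applications are given to the convex feasibility problem for sunny nonexpansive retracts and to a class of nonaccretive operators.*

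**Keywords:** Accretive operator, common zero, over-relaxation, Halpern iteration, convex feasibility problem.

**MSC2020:** 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

Many problems of nonlinear analysis, among them the convex feasibility problem, amount to finding a common zero of accretive operators $A_1,\dots,A_m$. The basic tool is the proximal point algorithm, which iterates the resolvent $J_r^A=(I+rA)^{-1}$. In a Hilbert space it converges weakly [19], but not always strongly [9]. Strong convergence can be restored by the anchoring device of Halpern [10]. The algorithm can often be accelerated by over-relaxation, that is, by using $(1-\beta)I+\beta J_r^A$ with $\beta>1$ in place of the resolvent; see Eckstein and Bertsekas [7].

Both devices fit into the following scheme, which Kim and Tuyen [13] introduced with $\beta_{i,n}<1$ (see also [12]). For $u,x_0$ in a closed convex set $C$, let

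$$
\begin{cases}
y_n^0=x_n,\\
y_n^i=(1-\beta_{i,n})y_n^{i-1}+\beta_{i,n}J_{i,n}y_n^{i-1},\quad i=1,\dots,m,\quad J_{i,n}=J^{A_i}_{r_{i,n}},\\
x_{n+1}=\alpha_nu+(1-\alpha_n)y_n^m,\quad n\ge0.
\end{cases}\tag{1}
$$

For $\beta_{i,n}=1$ this becomes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{m,n}\cdots J_{1,n}x_n.\tag{2}$$

Nandal and Chugh [17] studied these schemes under the conditions

(i) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $r_{i,n}\ge\varepsilon$ for some $\varepsilon>0$ and all $i,n$.

They proved strong convergence of (2) in uniformly convex and uniformly smooth Banach spaces [17, Theorem 3.1]. In Hilbert spaces they proved strong convergence of (1) when $0<\liminf_n\beta_{i,n}\le\limsup_n\beta_{i,n}<2$ [17, Theorem 3.2].

The closest general result known to us is that of Aoyama and Toyoda [2, Theorem 3.1] on strongly nonexpansive sequences, which extends their work [1] on a single operator. It allows uniform smoothness to be replaced by uniform Gâteaux differentiability, and it covers parameters $\beta_{i,n}\in[\varepsilon,1]$. It does not say whether any $\beta>1$ can be used. The Hilbert space argument for $\beta>1$ rests on the nonexpansiveness of $2J_r^A-I$, which fails in other spaces.

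This leaves the following questions.

(a) Can the resolvents in [17, Theorem 3.1] be over-relaxed in a space which is not a Hilbert space, without further assumptions on the operators?

(b) What is the exact range of admissible parameters in a given space, for instance in $L^p$?

We answer them by means of the constant

$$\omega(X)=\max\{\beta\ge0:\ \|y+(1-\beta)d\|\le\|y+d\|\ \text{ whenever }\ \langle d,Jy\rangle=0\},\tag{3}$$

where $J$ is the duality mapping. Theorem 3.1 gives convergence below $\omega(X)$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm, as long as the points $y_n^i$ stay in $C$. Theorem 3.3 shows that this bound cannot be raised when $m\ge2$ and $\dim X\ge2$.

For an $L^p$ space of dimension at least two, $1<p<\infty$, the constant equals

$$\omega_p=1+\max\{\theta\ge0:\ |1+s|^p-|1-\theta s|^p\ge p(1+\theta)s\ \text{ for all } s\in\mathbb R\}.\tag{4}$$

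For $p\neq2$, Theorem 3.2 gives convergence even when $\beta_{i,n}=\omega_p+o(\sqrt{\alpha_n})$, although the relaxed resolvents need not then be nonexpansive. Thus, for $m\ge2$, the exact range of constant parameters is $(0,\omega_p]$ when $p\ne2$, whereas it is the open interval $(0,2)$ when $p=2$.

## 2. Preliminaries

All Banach spaces are real and nonzero. A space $X$ is smooth if its norm is Gâteaux differentiable away from $0$. In that case, for each $x$ there is a unique $Jx\in X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $Jx$ is the derivative of $\frac12\|\cdot\|^2$ at $x$. The norm is uniformly Gâteaux differentiable if, for each direction, the difference quotients converge uniformly on the unit sphere. We write $\delta_X$ for the modulus of convexity.

An operator $A\subset X\times X$ in a smooth space is accretive if $\langle v-v',J(x-x')\rangle\ge0$ for all $(x,v),(x',v')\in A$. It is m-accretive if, in addition, $R(I+rA)=X$ for all $r>0$. If $T:X\to X$ is nonexpansive, every positive multiple of $I-T$ is m-accretive. A retraction $Q$ of a closed convex set $C$ onto $D\subset C$ is sunny and nonexpansive if and only if

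$$\langle x-Qx,J(v-Qx)\rangle\le0\qquad(x\in C,\ v\in D);\tag{5}$$

see [4]. For $y\ne0$, the formula $P_yx=\langle x,Jy\rangle y/\|y\|^2$ defines the unique linear projection of norm one onto $\mathbb Ry$.

Our standing hypothesis is the following.

**(H)** $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, $C\subset X$ is closed and convex, and $A_1,\dots,A_m$ are accretive operators such that $\overline{D(A_i)}\subset C\subset\bigcap_{r>0}R(I+rA_i)$ and $S:=\bigcap_iA_i^{-1}0\ne\emptyset$.

The first three lemmas are known.

**Lemma 2.1** (see [2]). *In a smooth space, $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.*

**Lemma 2.2** ([3, 5]). *Assume (H). Let $z\in S$, $x\in C$ and $J_r=J_r^{A_i}$. Then:*

(a) *$J_r$ is nonexpansive and $\langle x-J_rx,J(J_rx-z)\rangle\ge0$;*

(b) *$\|x-J_\varepsilon x\|\le2\|x-J_rx\|$ for $r\ge\varepsilon>0$;*

(c) *if $x\ne z$, then $\delta_X\big(\|x-J_rx\|/\|x-z\|\big)\le1-\|J_rx-z\|/\|x-z\|$.*

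Here (b) follows from the resolvent identity. Part (c) follows from $\|J_rx-z\|\le\|\frac12(x+J_rx)-z\|$, which is a consequence of (a).

**Lemma 2.3** ([2, 18]). *Under (H), there is a unique sunny nonexpansive retraction $Q_S$ of $C$ onto $S$. If $\{v_n\}\subset C$ is bounded and $\|v_n-J_\varepsilon^{A_i}v_n\|\to0$ for some $\varepsilon>0$ and all $i$, then*

$$\limsup_n\langle u-Q_Su,J(v_n-Q_Su)\rangle\le0\qquad(u\in C).$$

This is [2, Lemmas 2.2, 2.3 and 4.2] applied to the mapping $\frac1m\sum_iJ_\varepsilon^{A_i}$.

We turn to the constant (3). In a smooth space, the set in (3) is a closed interval containing $[0,1]$. The choice $y=0$ shows that it is contained in $[0,2]$. Hence $1\le\omega(X)\le2$, and clearly $\omega(X)=2$ for a Hilbert space. Put

$$\kappa(\beta)=\beta\quad(0<\beta\le1),\qquad \kappa(\beta)=\frac{\omega(X)-\beta}{\omega(X)-1}\quad(1<\beta<\omega(X)).$$

**Lemma 2.4.** *Let $X$ be smooth, $x=y+d$ and $\langle d,Jy\rangle\ge0$. For $\beta\in(0,1]\cup(1,\omega(X))$,*

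$$\|x-\beta d\|\le\|x\|-\kappa(\beta)(\|x\|-\|y\|).$$

*Proof.* Assume $d\ne0$ and let $\varphi(t)=\|x-td\|$. The function $\varphi^2$ is convex, differentiable and coercive, and its derivative at $1$ is $-2\langle d,Jy\rangle\le0$. It therefore attains its minimum at some $t^*\ge1$, and $\langle d,J(x-t^*d)\rangle=0$.

Applying (3) to the pair $x-t^*d$, $t^*d$ gives $\varphi(\omega(X)t^*)\le\varphi(0)$. By convexity, $\varphi(\omega(X))\le\varphi(0)$. The assertion now follows from the convexity of $\varphi$ on $[0,1]$ and on $[1,\omega(X)]$. □

For $1<p<\infty$ let $f(s)=|1+s|^p-1-ps$. By (4), $\theta_p:=\omega_p-1$ is the largest $\theta$ such that $f(-\theta s)\le f(s)$ for all $s$. In particular, $\omega_2=2$.

**Lemma 2.5.** *Let $p\ne2$. Then $0<\theta_p<1$, and there is a compact interval $Z$, not containing $0$, such that $f(-\theta_ps)\le\theta_pf(s)$ for $s\notin Z$.*

*Proof.* The function $f$ is strictly convex and $f(0)=f'(0)=0$. Moreover,

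$$f(s)\sim\tfrac12p(p-1)s^2\quad(s\to0),\qquad f(s)\sim|s|^p\quad(|s|\to\infty).\tag{6}$$

For $s\ne0$ there is a unique $\vartheta(s)>0$ with $f(-\vartheta(s)s)=f(s)$. The function $\vartheta$ is continuous and, by (6), tends to $1$ at $0$ and at $\pm\infty$. Hence $\theta_p=\inf\vartheta>0$.

The odd function $h(s)=f(s)-f(-s)$ has a locally absolutely continuous derivative, and $h(0)=h'(0)=0$. For $s>0$, $s\neq1$,

$$h''(s)=p(p-1)\big(|1+s|^{p-2}-|1-s|^{p-2}\big)$$

has the sign of $p-2$. So $h(s)$ has the sign of $(p-2)s$. Therefore $\vartheta(s)<1$ when $(p-2)s<0$, which gives $\theta_p<1$.

If $(p-2)s\ge0$, then $f(-\theta_ps)\le\theta_pf(-s)\le\theta_pf(s)$. On the remaining half-line, the quotient $f(-\theta_ps)/f(s)$ tends to $\theta_p^2$ at $0$ and to $\theta_p^p$ at infinity. Both limits are smaller than $\theta_p$, so a large compact interval in this half-line can serve as $Z$. □

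We say that $X$ *has $L^p$-planes* if $\dim X\ge2$ and every two-dimensional subspace of $X$ is isometric to a subspace of some $L^p(\mu)$. Such a space is uniformly convex and uniformly smooth, since both moduli are determined by two-dimensional subspaces. Examples are $L^p(\mu)$ itself and the Sobolev spaces $W^{k,p}$ with the norm $(\sum_{|\gamma|\le k}\|D^\gamma v\|_p^p)^{1/p}$. By a theorem of Heinävaara [11], the Schatten class $\mathcal S^p$, regarded as a real space, also has $L^p$-planes.

The next inequality is the key to the critical case. We write $t_+=\max\{t,0\}$.

**Lemma 2.6.** *Let $X$ have $L^p$-planes, where $1<p<\infty$ and $p\ne2$. There are $c_p,K_p>0$ such that, whenever $x=y+d$, $\|x\|=1$, $\langle d,Jy\rangle\ge0$ and $0<\beta\le2$,*

$$\|x-\beta d\|\le1+K_p(\beta-\omega_p)_+^2-c_p\beta(1-\|y\|)^2.\tag{7}$$

*In particular $\omega(X)\ge\omega_p$. If $X$ contains $\ell_p^2$ isometrically, then $\omega(X)=\omega_p$.*

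*Proof.* Inequality (7) concerns only the span of $y$ and $d$, so we may work in $L^p(\mu)$. The letters $c,K$ denote positive constants depending only on $p$. For real $a,b$ put

$$F(a,b)=|a+b|^p-|a|^p-p|a|^{p-2}ab.$$

Thus $F(a,b)=|a|^pf(b/a)$ for $a\ne0$, and $F(0,b)=|b|^p$. Let

$$\ell=\int|y|^{p-2}yd\ \ge0,\qquad v=1-\|y\|^p=p\ell+\int F(y,d).$$

For $t\ge0$ we have

$$\|y-td\|^p=\|y\|^p-pt\ell+\int F(y,-td).\tag{8}$$

Let $G$ be the set where $y\ne0$ and $d/y\in Z$, and put $D_0=\int_{G^c}F(y,d)$. We have $F(y,-\theta_pd)\le F(y,d)$ everywhere. By Lemma 2.5, $F(y,-\theta_pd)\le\theta_pF(y,d)$ on $G^c$. Hence (8) gives

$$1\ge\Delta:=1-\|y-\theta_pd\|^p\ge p\,\omega_p\ell+(1-\theta_p)D_0.\tag{9}$$

It remains to control the contribution of $G$, on which the scalar inequality may be an equality. On $Z$ we have $f(s)\le K|s|$. Since $Z$ lies on one side of $0$, the function $|y|^{p-2}yd$ has constant sign on $G$. Consequently,

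$$\int_GF(y,d)\le K\Big|\int_G|y|^{p-2}yd\Big|\le K\Big(\ell+\int_{G^c}|y|^{p-1}|d|\Big).$$

By (6), $|s|\le K(f(s)^{1/2}+f(s))$ for all $s$. The Cauchy–Schwarz inequality and $\|y\|\le1$ then yield

$$\int_{G^c}|y|^{p-1}|d|\le K\int_{G^c}\big(|y|^{p/2}F(y,d)^{1/2}+F(y,d)\big)\le K(D_0^{1/2}+D_0).$$

Together with (9), these estimates give $v\le K\Delta^{1/2}$, that is,

$$\|x-\omega_pd\|^p\le1-cv^2.\tag{10}$$

If $\beta\le\omega_p$, convexity and (10) give $\|x-\beta d\|^p\le1-c\beta v^2/\omega_p$.

Suppose that $\omega_p<\beta\le2$. The function $t\mapsto F(y,-td)$ is nonnegative and convex on $[\theta_p,1]$, and $f(-s)\le Kf(s)$ by (6). So (8) and (10) give

$$\|x-\beta d\|^p\le1-cv^2+\frac{\beta-\omega_p}{1-\theta_p}\int F(y,-d)\le1-cv^2+K(\beta-\omega_p)v.$$

The right side is at most $1-\frac c2v^2+\frac{K^2}{2c}(\beta-\omega_p)^2$. In both cases (7) follows, because $v\ge1-\|y\|\ge0$ and $t^{1/p}\le1+(t-1)/p$ for $t\ge0$.

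Finally, let $\theta>\theta_p$ and choose $s$ with $f(-\theta s)>f(s)$. Identify $\ell_p^2$ with the $L^p$ space on two points of masses $\nu$ and $1-\nu$. For $y=(1,1)$ and $d=(s,-\nu s/(1-\nu))$ we have $\langle d,Jy\rangle=0$, while

$$\|y-\theta d\|^p-\|y+d\|^p=\nu\big(f(-\theta s)-f(s)\big)+O(\nu^2)>0$$

for small $\nu>0$. Hence $\omega(\ell_p^2)\le\omega_p$. □

A related extremal problem, the computation of $\|I-P\|$ in $L^p$ for an expectation or conditional expectation $P$, is treated in [8, 20].

## 3. Main results

Scheme (1) requires each resolvent to be defined at the point where it is applied. We therefore assume that all $y_n^i$ belong to $C$. This is automatic if $\beta_{i,n}\le1$. It is also automatic if $C$ is a linear subspace, in particular for m-accretive operators with $C=X$.

**Theorem 3.1.** *Assume (H), (i), (ii) and*

(iii) *$\beta_{i,n}\in(0,1]\cup(1,\omega(X))$ and $\alpha_n/\kappa(\beta_{i,n})\to0$ for each $i$.*

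*Let $u,x_0\in C$, and suppose that the points $y_n^i$ in (1) belong to $C$. Then $\{x_n\}$ converges strongly to $Q_Su$.*

Condition (iii) holds whenever all $\beta_{i,n}$ lie in an interval $[a,b]$ with $a>0$ and either $b=1$ or $b<\omega(X)$. Taking $\beta_{i,n}=1$ we recover [17, Theorem 3.1]. Taking a Hilbert space we recover [17, Theorem 3.2], where it is tacitly assumed that the scheme is well defined.

*Proof.* Put $z=Q_Su$ and

$$w_{i,n}=1-\frac{\|J_{i,n}y_n^{i-1}-z\|}{\|y_n^{i-1}-z\|}\in[0,1],$$

with $w_{i,n}=0$ if $y_n^{i-1}=z$. By Lemma 2.2(a), we may apply Lemma 2.4 to

$$y=J_{i,n}y_n^{i-1}-z,\qquad d=y_n^{i-1}-J_{i,n}y_n^{i-1}.\tag{11}$$

Since $w_{i,n}\ge w_{i,n}^2$, we obtain

$$\|y_n^i-z\|\le(1+\eta_n-\kappa_nw_{i,n}^2)\,\|y_n^{i-1}-z\|,\tag{12}$$

where $\eta_n=0$ and $\kappa_n=\min_i\kappa(\beta_{i,n})$. From now on we use, in place of (iii), only the boundedness of $\{\beta_{i,n}\}$ and the validity of (12) for large $n$ with

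$$\eta_n\ge0,\qquad\kappa_n>0,\qquad\eta_n/\alpha_n\to0,\qquad\alpha_n/\kappa_n\to0.\tag{13}$$

We first show that $a_n=\|x_n-z\|$ is bounded. Let $\sigma_n=\sum_iw_{i,n}^2$. For large $n$ we have $m\eta_n\le\alpha_n/2$, so (12) gives

$$(1-\alpha_n)\|y_n^m-z\|\le e^{-\alpha_n/2-\kappa_n\sigma_n}a_n.$$

Consequently,

$$a_{n+1}\le(1-\alpha_n/4)a_n+\alpha_n\|u-z\|.\tag{14}$$

By induction $\{a_n\}$ is bounded, and by (12) so are the sequences $\{y_n^i\}$. Lemma 2.1 gives

$$a_{n+1}^2\le e^{-\alpha_n-2\kappa_n\sigma_n}a_n^2+2\alpha_n\gamma_n,\qquad\gamma_n=\langle u-z,J(x_{n+1}-z)\rangle,\tag{15}$$

and $\{\gamma_n\}$ is bounded.

Next, fix $\delta>0$. We claim that, for all large $n$,

$$a_n\ge\delta\quad\Longrightarrow\quad a_{n+1}^2\le(1-\alpha_n/4)a_n^2.\tag{16}$$

In the spirit of Maingé [16], we examine the indices at which the distance fails to decrease enough. Suppose that (16) fails on an infinite set $N$. For large $n\in N$, (15) gives

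$$1-\alpha_n/4<e^{-\alpha_n-2\kappa_n\sigma_n}+2\alpha_n\gamma_n/a_n^2.\tag{17}$$

Since $e^{-\alpha_n}\le1-\alpha_n/2$, this implies $\gamma_n\ge\delta^2/8$.

Inequality (17) also implies $e^{-2\kappa_n\sigma_n}\ge1-O(\alpha_n)$. Thus $\kappa_n\sigma_n=O(\alpha_n)$, and by (13), $\sigma_n\to0$ along $N$. Lemma 2.2(c) and uniform convexity show that

$$\|y_n^{i-1}-J_{i,n}y_n^{i-1}\|\to0\quad\text{along }N,\qquad i=1,\dots,m.$$

It follows from (1) that $y_n^i-x_{n+1}\to0$ along $N$ for $i=0,\dots,m$. By Lemma 2.2(b) and nonexpansiveness, $\|x_{n+1}-J_\varepsilon^{A_i}x_{n+1}\|\to0$ along $N$ for each $i$. Lemma 2.3 now gives $\limsup_{n\in N}\gamma_n\le0$. This contradiction proves (16).

Since $\sum_n\alpha_n=\infty$, (16) shows that $a_n<\delta$ for arbitrarily large $n$. By (14), $a_{n+1}\le a_n+\delta$ for large $n$. Together with (16), this gives $a_n<2\delta$ for all large $n$. As $\delta$ was arbitrary, $x_n\to z$. □

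**Theorem 3.2.** *Let $X$ have $L^p$-planes, where $1<p<\infty$ and $p\ne2$. Then Theorem 3.1 remains true when (iii) is replaced by*

(iii′) *$\beta_{i,n}>0$, $\ \alpha_n/\beta_{i,n}\to0$ and $(\beta_{i,n}-\omega_p)_+^2/\alpha_n\to0$ for each $i$.*

*In particular, one may take $\beta_{i,n}=\omega_p$ for all $i,n$.*

*Proof.* Since $\omega_p<2$, we have $\beta_{i,n}\le2$ for large $n$. If $y_n^{i-1}=z$, then $y_n^i=z$. Otherwise, apply Lemma 2.6 to the vectors (11) divided by $\|y_n^{i-1}-z\|$. In either case (12) holds with

$$\eta_n=K_p\max_i(\beta_{i,n}-\omega_p)_+^2,\qquad\kappa_n=c_p\min_i\beta_{i,n}.$$

These sequences satisfy (13), so the proof of Theorem 3.1 applies. □

Above $\omega(X)$, a single relaxed step can increase the distance to a zero. We now show that such increases can accumulate.

**Theorem 3.3.** *Let $X$ be smooth, $\dim X\ge2$ and $\beta>\omega(X)$. Let $\{\alpha_n\}\subset(0,1)$ tend to $0$, and take $u=0$ and $\beta_{i,n}=\beta$. Then (1) has an unbounded orbit in each of the following settings, with operators that vanish at $0$.*

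(a) *For some $m$, with $C=X$, $r_{i,n}=1$ and suitable bounded linear m-accretive operators.*

(b) *For every $m\ge2$, with $C=E$, suitable periodic sequences $r_{i,n}\ge1$ and suitable Lipschitz m-accretive operators on $E$. Here $E$ is any two-dimensional subspace with $\omega(E)<\beta$, and such a subspace exists. If $E$ is the range of a linear projection of norm one, the operators can be taken m-accretive on $C=X$.*

The proof uses two devices familiar from the theory of products of projections in Hilbert space (see, e.g., [15]): turning a vector with little loss by many projections, and separating scales.

*Proof.* A pair violating the inequality in (3) lies in a plane, so $E$ exists. Fix $\beta'\in(\omega(E),\beta)$. Choose $y,d\in E$ with $\langle d,Jy\rangle=0$ such that

$$\|x'\|>\|x\|,\qquad\text{where }x=y+d,\quad x'=y+(1-\beta')d.$$

We may assume $y\ne0$. Indeed, $y=0$ forces $\beta'>2$, and then any $y\ne0$ and any sufficiently long $d\in E$ with $\langle d,Jy\rangle=0$ will do. Thus $y,d$ form a basis of $E$. The operator $R=I-\beta'(I-P_y)$ maps $x$ to $x'$.

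For an integer $k$ and $0\le j\le k$ put

$$t_j=1-\beta'+j\beta'/k,\qquad v_j=y+t_jd,\qquad P_j=P_{v_j}.$$

Then $v_0=x'$ and $v_k=x$. The function $\psi(t)=\log\|y+td\|$ is continuously differentiable, and

$$P_jv_{j-1}=\lambda_jv_j,\qquad\lambda_j=1-\frac{\beta'}k\psi'(t_j).$$

As $k\to\infty$, the product $\lambda=\lambda_1\cdots\lambda_k$ tends to $\exp\big(-\int_{1-\beta'}^1\psi'\big)=\|x'\|/\|x\|$. Fix $k$ so large that all $\lambda_j>0$ and $\lambda>1$. Then

$$P_k\cdots P_1Rx=\lambda x.\tag{18}$$

For a linear projection $P$ of norm one and $s>0$,

$$(1-\beta)I+\beta J_s^{I-P}=I-\frac{\beta s}{1+s}(I-P).\tag{19}$$

Put $c_0=\beta'/(\beta-\beta')$ and $c=1/(\beta-1)$. The right side of (19) equals $R$ for $s=c_0$ and $P=P_y$. It equals $P$ for $s=c$.

(a) Take $m=k+1$, $A_1=c_0(I-P_y)$, $A_{j+1}=c(I-P_j)$ for $1\le j\le k$, and $x_0=x$. By (18) and (19), $x_n=\lambda^n\prod_{l<n}(1-\alpha_l)\,x$. This is unbounded because $\alpha_n\to0$.

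(b) It suffices to treat $m=2$, since further operators can be taken to be zero. For $1\le j\le k$ let

$$H_j=\{ay+bd:\ b\ge t_ja\}.$$

This half-plane has boundary $\mathbb Rv_j$, and $v_l\in H_j$ exactly when $l\ge j$. Define $T_j:E\to E$ to be the identity on $H_j$ and $P_j$ outside $H_j$. The two linear pieces have norm one and agree on the boundary, so $T_j$ is nonexpansive. For $0<\tau<1$ put

$$A_1=\tau(I-P_y),\qquad A_2=\sum_{j=1}^k\tau^j(I-T_j).$$

Both operators are positive multiples of operators $I-T$ with $T$ nonexpansive and positively homogeneous. So they are m-accretive on $E$, and their resolvents are positively homogeneous.

We use parameters of period $k$. In the $j$th iteration of each period take $r_{2,n}=c\tau^{-j}$. Take $r_{1,n}=c_0/\tau$ if $j=1$, and $r_{1,n}=1$ otherwise. For small $\tau$ all these numbers are at least $1$. Let $\Phi$ be the composition of the $2k$ relaxed resolvents of one period.

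By (18) and continuity, there are $\lambda'>1$ and a closed ball $B\subset E$, with centre $x$ and radius $\rho\in(0,\|x\|)$, such that for every $v\in B$:

- $q_0:=Rv$ does not belong to $H_1$;
- $q_j:=P_jq_{j-1}$ is a positive multiple of $v_j$ for $1\le j\le k$;
- $q_k=L(v)x$ with $L(v)\ge\lambda'$.

Consider $e_j=(q_{j-1}+cq_j)/(1+c)$. This point belongs to $H_l$ for $1\le l<j$ and does not belong to $H_j$. Also $P_je_j=q_j$. Therefore, uniformly in $v\in B$,

$$e_j+c\tau^{-j}A_2e_j=e_j+c(e_j-q_j)+O(\tau)=q_{j-1}+O(\tau).$$

Since resolvents are nonexpansive, $J^{A_2}_{c\tau^{-j}}q_{j-1}=e_j+O(\tau)$. As $(1-\beta)q_{j-1}+\beta e_j=q_j$, the $j$th relaxed resolvent of $A_2$ maps $q_{j-1}$ to $q_j+O(\tau)$.

By (19), the relaxed resolvent of $A_1$ is $R$ in the first iteration and $I+O(\tau)$ in the others. All relaxed resolvents are Lipschitz with constant $2\beta-1$, independently of $\tau$. Hence $\Phi(v)=L(v)x+O(\tau)$ uniformly on $B$.

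Fix $\tau$ so small that this error is at most $\rho$. Then $\Phi(v)\in L(v)B$ for $v\in B$. Positive homogeneity gives $\|\Phi^N(x)\|\ge(\lambda')^N(\|x\|-\rho)$. For $x_0=x$ it also gives

$$x_{Nk}=\prod_{l<Nk}(1-\alpha_l)\,\Phi^N(x),$$

so $\{x_n\}$ is unbounded.

Finally, let $\Pi$ be a linear projection of norm one from $X$ onto $E$. Replacing $T_j$ by $T_j\Pi$ gives m-accretive operators on $X$ whose resolvents are unchanged on $E$. □

**Corollary 3.4.** *Let $X$ be $L^p(\mu)$ or $\mathcal S^p$, where $1<p<\infty$, and exclude the trivial cases of a one-dimensional $L^p(\mu)$ and of $1\times1$ matrices. Fix $m\ge2$, a sequence $\{\alpha_n\}$ satisfying (i), and $\beta>0$. The following are equivalent.*

(a) *Scheme (1) with $\beta_{i,n}=\beta$ converges strongly to $Q_Su$ for all m-accretive $A_1,\dots,A_m$ with a common zero, all $\{r_{i,n}\}$ satisfying (ii), and all $u,x_0\in X$.*

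(b) *Either $p\ne2$ and $\beta\le\omega_p$, or $p=2$ and $\beta<2$.*

*Proof.* Theorems 3.1 and 3.2 show that (b) implies (a). For the converse, note that $X$ contains a copy $E$ of $\ell_p^2$ which is the range of a projection of norm one. It is spanned by two disjointly supported functions or by two diagonal matrix units. Since $\omega(E)=\omega_p$, Theorem 3.3(b) excludes $\beta>\omega_p$.

If $p=\beta=2$, take $A_1=A_2=\{0\}\times X$, let the other operators be zero, and let $x_0=u\ne0$. Then $x_n=u$ for all $n$, while $S=\{0\}$. □

The next proposition shows how much over-relaxation these theorems allow in particular spaces.

**Proposition 3.5.** *Let $1<p<\infty$ and $p'=p/(p-1)$.*

(a) *$\omega_p=\omega_{p'}\ge\min\{p,p'\}$.*

(b) *A smooth space $X$ satisfies $\omega(X)=2$ if and only if it is a Hilbert space.*

(c) *If $Y$ is uniformly convex and uniformly smooth and $\omega(Y)>1$, then $\omega(L^p(\mu;Y))>1$. In particular, over-relaxation is possible in every mixed norm space $L^p(L^q)$ with $1<q<\infty$.*

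(d) *There is a uniformly convex and uniformly smooth space with $\omega(X)=1$.*

*Proof.* (a) In a smooth space of dimension at least two, $\omega(X)$ is the largest $\beta$ such that $\|(1-\beta)I+\beta P\|\le1$ for all projections $P$ of rank one and norm one. Taking adjoints in $\ell_p^2$ gives $\omega_p=\omega_{p'}$.

Now let $p>2$ and $q=p-1$. We must show that $\theta_p\ge1/q$. Since $f(-s)\le f(s)$ for $s\ge0$, it suffices to prove $f(t)\le f(-qt)$ for $t\ge0$. By differentiation, this follows from

$$(1+t)^q+q|1-qt|^q\operatorname{sgn}(1-qt)\le p\qquad(t\ge0).$$

The left side is convex on $[0,1/q]$ and equals $p$ at $0$. So we need only consider $t=(1+v)/q$ with $v\ge0$, where the inequality reads $(p+v)^q\le q^q(p+qv^q)$.

Put $g=q^{-1/(q-1)}$. Hölder's inequality gives $(p+v)^q\le(p+qv^q)(p+g)^{q-1}$, so it is enough to show that $pg+g^2\le p-1$. From $\log q\ge2(q-1)/(q+1)$ we get

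$$g\le e^{-2/p}\le\frac{p^2}{p^2+2p+2}.$$

With this upper bound in place of $g$, the required inequality becomes $2p^3-4p-4\ge0$, which is true for $p\ge2$.

(b) Let $\omega(X)=2$ and let $E\subset X$ be a plane. For each $y\in E\setminus\{0\}$, the involution $2P_y-I$ of $E$ has norm one and is therefore an isometry. So the linear isometry group of $E$ is infinite. Being compact, it preserves an inner product, and an infinite closed subgroup of $O(2)$ contains all rotations. Hence $E$ is Euclidean, and $X$ satisfies the parallelogram law. The converse is clear.

(c) For $y,d\in Y$ put

$$D(y,d)=\|y+d\|^p-\|y\|^p-p\|y\|^{p-2}\langle d,Jy\rangle,$$

with $D(0,d)=\|d\|^p$. This function is nonnegative and convex in $d$. Let $t=(\omega(Y)-1)/3$. We claim that

$$D(y,-td)\le KD(y,d)\tag{20}$$

for some constant $K\ge1$. We may assume $\|y\|=1$. Write $d=sy+h$ with $\langle h,Jy\rangle=0$. Since $\|y+d\|\ge|1+s|$, we have $D(y,d)\ge f(s)$.

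If $|s|\ge1/2$, then $1+|s|$ and $\|y+d\|^p=D(y,d)+1+ps$ are bounded by constant multiples of $D(y,d)$. The same is then true of $(1+\|d\|)^p+p|s|$, which dominates $D(y,-td)$.

If $|s|\le1/2$, then $0\le2t(1+s)\le\omega(Y)-1$. By (3),

$$D(y,-2th)\le\Big\|y+\frac h{1+s}\Big\|^p-1=\frac{D(y,d)-f(s)}{(1+s)^p}\le2^pD(y,d).$$

Moreover, $D(y,-2tsy)=f(-2ts)\le f(-s)$, which is at most a constant multiple of $f(s)$. Since $-td$ is the midpoint of $-2th$ and $-2tsy$, (20) follows.

By convexity, (20) gives $D(y,-td/K)\le D(y,d)$. Integrating this inequality, we obtain $\omega(L^p(\mu;Y))\ge1+t/K$.

(d) On $\mathbb R^2$, let $\|(a,b)\|$ be the $\ell_2$ norm if $ab\ge0$ and the $\ell_4$ norm if $ab\le0$. This Day–James norm is smooth and strictly convex, hence uniformly so. Take $y=(1,0)$ and $d=(0,-t)$ with $t\downarrow0$. Then $\|y+d\|=1+O(t^4)$. On the other hand, $\|y+(1-\beta)d\|=(1+(\beta-1)^2t^2)^{1/2}$ for $\beta>1$. □

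By (b) and Theorem 3.3, the full range $(0,2)$ of [17, Theorem 3.2] is available in no smooth space other than a Hilbert space. By (d), no bound larger than $1$ works in all the spaces of [17, Theorem 3.1].

## 4. Applications and numerical example

We first consider the convex feasibility problem for closed convex sets $C_1,\dots,C_m$ which are sunny nonexpansive retracts of $X$. In a Hilbert space every nonempty closed convex set is of this kind. In $L^p$, examples are order intervals and ranges of conditional expectations.

**Theorem 4.1.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let $Q_i$ be a sunny nonexpansive retraction of $X$ onto $C_i$, and suppose that $S=\bigcap_iC_i\ne\emptyset$. Assume (i) and (iii). Then, for all $u,x_0\in X$, scheme (1) with $Q_i$ in place of $J_{i,n}$ converges strongly to $Q_Su$. If $X$ has $L^p$-planes, where $1<p<\infty$ and $p\ne2$, then (iii) may be replaced by (iii′).*

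*Proof.* For $y\in C_i$ put

$$A_iy=\{v\in X:\ \langle v,J(w-y)\rangle\le0\text{ for all }w\in C_i\}.$$

This operator is accretive and $A_i^{-1}0=C_i$. By (5), $x\in Q_ix+rA_iQ_ix$ for all $x\in X$ and $r>0$. Hence $A_i$ is m-accretive and $J_r^{A_i}=Q_i$. Apply Theorem 3.1 or Theorem 3.2. □

Our results also weaken the accretivity assumption for the unrelaxed scheme (2). For $\rho>0$, we call $A\subset X\times X$ *$\rho$-cohypoaccretive* if the operator

$$B=\{(y+\rho v,v):\ (y,v)\in A\}$$

is m-accretive. For example, $A=-2\rho^{-1}I$ has this property but is not accretive. In Hilbert spaces this notion and its connection with over-relaxation are known; see Combettes and Pennanen [6] and, for a Halpern type method, Kohlenbach [14].

**Theorem 4.2.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm and $\omega(X)>1$. Let $A_1,\dots,A_m$ be $\rho$-cohypoaccretive with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. Assume (i) and*

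$$\inf_{i,n}r_{i,n}>r^*:=\frac{\rho\,\omega(X)}{\omega(X)-1}.$$

*Then (2) is well defined and converges strongly to $Q_Su$ for all $u,x_0\in X$. If $\dim X\ge2$, then for each constant parameter $r\in(\rho,r^*)$ there is a finite family of such operators for which (2) has an unbounded orbit.*

*Proof.* The operators $A_i$ and the associated $B_i$ have the same zeros. For $r>\rho$, the identity $y+rv=(y+\rho v)+(r-\rho)v$ shows that $J_r^{A_i}$ is single valued, is defined on $X$, and satisfies

$$J_r^{A_i}=(1-\beta)I+\beta J_{r-\rho}^{B_i},\qquad\beta=\frac r{r-\rho}.$$

Here $\beta>1$ decreases with $r$ and equals $\omega(X)$ at $r=r^*$. The first assertion follows from Theorem 3.1. For the second, take as $B_i$ the operators of Theorem 3.3(a) divided by $r-\rho$. □

We illustrate the results for $p=4$. In this case

$$f(s)-f(-\theta s)=s^2\big[6(1-\theta^2)+4(1+\theta^3)s+(1-\theta^4)s^2\big].$$

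For $0<\theta<1$, the discriminant of the bracket is nonpositive exactly when $\theta+\theta^{-1}\ge1+\sqrt3$. Therefore

$$\omega_4=\omega_{4/3}=\tfrac12\Big(3+\sqrt3-\sqrt{2\sqrt3}\Big)=1.4354\ldots$$

In particular, the value $3/2$, used in the Euclidean example of [17], is not admissible for general operators in $L^4$. Table 1 shows its effect in $\ell_4^2$ for $x=(-32,38)$ and the norm one projection $P(a,b)=\frac{a+8b}{17}(1,2)$. The step with $\beta=3/2$ moves $x$ away from the fixed point $0$.

Table 1: One relaxed step in $\ell_4^2$

| $\beta$ | $(1-\beta)x+\beta Px$ | fourth power of the norm |
|---|---|---|
| $0$ | $(-32,38)$ | $3\,133\,712$ |
| $1$ | $(16,32)$ | $1\,114\,112$ |
| $4/3$ | $(32,30)$ | $1\,858\,576$ |
| $3/2$ | $(40,29)$ | $3\,267\,281$ |

Within the admissible range, over-relaxation can reduce the error. Take $m=1$, $A_1=I$, $r_{1,n}=1$, $\beta_{1,n}=\beta$, $\alpha_n=1/(n+2)$ and $u\ne0$. Then

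$$(n+2)x_{n+1}=u+(1-\beta/2)(n+1)x_n,$$

so $(n+1)x_n\to2u/\beta$. In this example the choice $\beta=\omega_4$ makes the asymptotic error about $30\%$ smaller than that of (2).

## 5. Conclusions

In a uniformly convex space of dimension at least two with a uniformly Gâteaux differentiable norm, the constant $\omega(X)$ separates convergence of (1) from possible divergence when there are at least two operators. This places the Banach space theorem and the Hilbert space theorem of [17] in one statement. In $L^p$ spaces and Schatten classes the constant is given by (4), and for $p\ne2$ convergence persists at the critical value and up to $o(\sqrt{\alpha_n})$ above it.

Two questions remain open. Our convergence theorems include the case $m=1$, but we do not know whether $\omega(X)$ is optimal for a single operator. Nor do we know whether the order $\sqrt{\alpha_n}$ in (iii′) can be improved.
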